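# A Threshold for the Price of Anarchy in Network Formation with Many Random Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players buys links unilaterally at price $\alpha$, and the resulting network is required to be connected. An adversary then destroys $k$ links chosen uniformly at random, and each player pays the expected number of players she can no longer reach. Kliemann bounded the price of anarchy by a constant for $k=1$ and asked what happens when more links are destroyed.

We answer this for the uniform adversary and all $k\le(1-\eta)(n-1)$, where $\eta>0$ is fixed and $n$ is large. In the worst case over $\alpha$, the price of anarchy is $O(n^\theta)$ and $\Omega(n^\theta/(1+\theta\log n))$ for an explicit exponent $\theta=\Theta((k-1)/n)$. Hence it is bounded if and only if $k=O(n/\log n)$. Throughout the range, every equilibrium that contains a cycle is within a constant factor of the optimum.

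The method also applies to the reliability model of Bala and Goyal, in which links fail independently and connectivity is not required. For each fixed failure probability in $(0,1)$ and $1/n\le\alpha=o(n)$, every non-empty equilibrium costs at most $2+o(1)$ times the optimum. The factor $2$ is tight once $\alpha$ exceeds a constant.

## 1 Network Formation

In a network formation game, the vertices of a graph are selfish players who pay for links and benefit from the network as a whole. The *price of anarchy* is the ratio of the social cost of a worst Nash equilibrium to that of an optimum. Kliemann's *adversary model* [Kli12] uses this ratio to ask whether such players build robust networks: a link is destroyed after the network has been formed, and each player is charged for the players she loses.

With one destroyed link only bridges matter, and the analysis in [Kli12] takes place in the tree that they form. The case of several links is posed as an open problem in [Kli12] and again in [Kli13]. Cuts of many sizes then matter at once, optima need no longer be cycles or stars, and the attack may leave no large component at all. The same difficulties arise in the older *reliability model* of Bala and Goyal [BG00], where links fail independently.

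**Our Contribution.** We consider unilateral link formation and the adversary that destroys $k$ links uniformly at random. Let $\eta>0$ be fixed, $n$ sufficiently large, and $1\le k\le(1-\eta)(n-1)$. The constants below depend on $\eta$ only, and in particular not on $k$ or $\alpha$.

- For every $\alpha>0$, each equilibrium containing a cycle costs $O(1)$ times the optimum (Theorem 8.3).
- For every $\alpha>0$, each equilibrium costs $O(n^\theta)$ times the optimum (Theorem 9.5). The exponent $\theta=\Theta((k-1)/n)$ is given by equation (6). For example, $k=(n-1)/2$ gives $\theta=\log_3 2\approx0.63$.
- For a suitable $\alpha$, some tree equilibrium costs $\Omega(n^\theta/(1+\theta\log n))$ times the optimum (Theorem 9.7).

So the constant bound known for one link persists up to order $n/\log n$ links, and no further (Corollary 9.8).

For the reliability model, fix the failure probability and let $n$ be large and $1/n\le\alpha\le n$. Then every non-empty equilibrium is within a constant factor of the optimum. The factor is at most $2+o(1)$ if $\alpha=o(n)$, and this is tight if $\alpha$ also exceeds a constant (Theorem 10.4). In that regime the loss comes from over-building: the worst equilibria have about twice as many links as necessary.

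The central step is a dichotomy (Section 7). In an equilibrium, either a single component retains all but $O(\alpha)$ players in expectation, or large components are very unlikely. In the second case, a link to a given player has nearly the same value to almost everyone. Since nobody buys it, all expected component sizes are capped. If a link could be sold but is kept, then its far side alone nearly reaches this cap, so its owner's side is negligible. This cannot hold all the way around a cycle. What remains are trees, and for them we solve an extremal problem.

**Open Problems.** A factor $1+\theta\log n$ separates our upper and lower bounds. We do not decide for which $\alpha$ equilibria exist in the adversary model. We also leave open where the threshold lies under bilateral link formation, and how the reliability model behaves when the failure probability tends to $1$.

## 2 Model Framework

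The set of players is $V$, with $|V|=n$. A strategy of player $v$ is a set $S_v\subseteq V\setminus\{v\}$. The *final graph* $G$ is the simple graph that has the link $\{v,u\}$ whenever $u\in S_v$ or $v\in S_u$. We write $m$ for its number of links. The cost of $v$ is $\alpha|S_v|+I_v(G)$, where $I_v$ is the *disconnection cost* defined in Section 3.

A *Nash equilibrium* (NE) is a strategy profile in which no player can lower her cost by changing her strategy. In equilibria and optima, no link is requested by both endpoints, so we disregard such profiles. We write $(v,u)$ for a link with *owner* $v$ and *target* $u$. The *social cost* is $m\alpha+\sum_v I_v$, and its minimum is $\mathrm{OPT}$. The price of anarchy is the largest social cost of a NE divided by $\mathrm{OPT}$, for those parameters for which a NE exists.

We write $\mathbb E[Y;\mathcal A]$ for the expectation of $Y$ times the indicator of the event $\mathcal A$. The notation $x=y\pm O(z)$ means $|x-y|=O(z)$.

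## 3 Adversary Model and Reliability Model

A random set of links of $G$ is destroyed, leaving the *surviving graph* $H$. Let $K_v=K_v(H)$ be the vertex set of the component of $v$, and let $L=L(H)$ be the size of a largest component. We call $\chi(v):=\mathbb E|K_v|$ the *reach* of $v$, and we set $I_v:=n-\chi(v)$.

- **Adversary model.** A uniformly random set of exactly $k$ links is destroyed. As in [Kli12], we set $I_v:=\infty$ instead if $G$ itself is disconnected, so equilibria and optima are connected. The case $k=1$ is Kliemann's *simple-minded* adversary. We fix $\eta\in(0,1)$ and assume $1\le k\le(1-\eta)(n-1)$. Any $\alpha>0$ is allowed.
- **Reliability model.** Each link survives independently with a fixed probability $p\in(0,1)$, and there is no extra penalty for a disconnected $G$. We put $\eta:=p$ and assume $1/n\le\alpha\le n$.

**Convention.** These assumptions are part of every statement about the respective model. All constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $\eta$ unless stated otherwise. We always assume that $n$ is sufficiently large in terms of $\eta$.

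In both models, $p$ denotes the probability that a given link of $G$ survives. So $p=1-k/m$ in the adversary model, and $p\ge\eta$ in both. We put
$$q:=1-p>0,\qquad A:=\alpha/p.$$
A link is *optional* if its owner can sell it without incurring infinite cost. These are the non-bridges in the adversary model and all links in the reliability model.

At most $n^2-L^2$ ordered pairs are separated in $H$. Hence, when costs are finite,
$$\sum_v I_v\le 2n\,\mathbb E[n-L].\tag{1}$$

## 4 Related Work

Bala and Goyal [BG00] in 2000 introduced the reliability model, in terms of payoff rather than cost. They found parameter ranges in which equilibria have no bridges and ranges in which some equilibrium is optimal. Haller and Sarangi [HS05] in 2005 allowed each link its own failure probability. Fabrikant et al. [FLM+03] in 2003 began the study of the price of anarchy for network formation with distance costs.

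Kliemann [Kli12] proved constant bounds under unilateral link formation for two adversaries destroying one link, among them $10+o(1)$ for the uniform one. He treated bilateral formation further in [Kli13]. Chauhan et al. [CLMM16] in 2016 combined one random link failure with distance costs. Kliemann, Shirazi Sheykhdarabadi and Srivastav [KSS17] in 2017 studied swap equilibria when one link or one vertex is destroyed.

Goyal et al. [GJK+16] in 2016 considered an attack that starts at one vertex and spreads, with the option of immunization. Doubez, Lenzner and Wunderlich [DLW25] revisited welfare in that game. Chen et al. [CJK+19] in 2019 let the attack spread along each link with a fixed probability.

### Comparison of Our Results and Methods with Related Work

The bounds in [Kli12, Kli13, CLMM16, KSS17] concern a single failure. We know of no earlier bound for the adversary model that is independent of $k$, and of no earlier determination of the worst non-empty equilibrium in the reliability model.

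Several ingredients are borrowed. Lemma 5.1 and its proof are due to Hutchcroft [Hut21, Section 2] for independent failures. Bounding the number of links by finding a redundant link in a highly connected subgraph is the approach of [CJK+19]. Our version, Lemma 5.2, avoids a factor $\log n$. It uses the density condition of Nash-Williams [NW64] and a component count in the spirit of Lomonosov and Polesskii [LP72]. Trees with all links pointing outward serve as bad equilibria already in [FLM+03]. For distance costs, it is known that swap stability forces subtrees to shrink geometrically [MS12].

## 5 The Surviving Graph

This section involves no game theory. For increasing events $\mathcal A$ and $\mathcal B$, let $\mathcal A\,\square\,\mathcal B$ be the event that there are two disjoint sets of surviving links, one guaranteeing $\mathcal A$ and the other $\mathcal B$. The *BK inequality* states that $\Pr(\mathcal A\,\square\,\mathcal B)\le\Pr(\mathcal A)\Pr(\mathcal B)$. It holds for independent links [BK85], and also when the surviving links form a uniformly random subset of fixed size [BJ12, Theorem 1.2].

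**5.1 Lemma.** *In both models, $\Pr(L\ge3s)\le\Pr(L\ge s)^2$ for each integer $s\ge2$.*

*Proof.* By the BK inequality, it suffices to split a tree on at least $3s$ vertices into two link-disjoint trees with at least $s-1$ links each. Root the tree and take a deepest vertex $x$ whose subtree has at least $s-1$ links. Each branch below $x$, including its link to $x$, has at most $s-1$ links. Collect branches until they have at least $s-1$ links together. They then have at most $2s-3$, and the remaining links form the second tree. ∎

**5.2 Lemma.** *Let $t\ge1$ be real and let $G$ have more than $t(n-1)$ links.*

*(i) There is a link such that every cut containing it has more than $t$ links.*

*(ii) For each $q\in(0,1)$ there is a link $e$ with the following property. If the links of $G-e$ are destroyed independently with probability $q$, then the endpoints of $e$ are separated with probability at most $3q^{t-1}$.*

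*Proof.* Let $U$ be a minimal non-empty vertex set spanning more than $t(|U|-1)$ links. Then $|U|\ge2$. By minimality, each partition of $U$ into $c\ge2$ parts is crossed by more than $t(c-1)$ links. So every link of $G[U]$ satisfies (i).

For (ii), destroy each link of $G[U]$ independently with probability $x$. Let $\varphi(x)$ be the expected number of components minus one. Let $\sigma_e(x)$ be the probability that the endpoints of $e$ are not joined by surviving links of $G[U]-e$. Destroying $e$ creates a new component exactly in this event, so $\varphi'(x)=\sum_e\sigma_e(x)$. In particular, $\varphi'$ is non-decreasing.

Moreover, $x\varphi'(x)$ is the expected number of links between different components, which is at least $t\varphi(x)$. Thus $\varphi(x)/x^t$ is non-decreasing, and $\varphi(x)\le\varphi(1)x^t=(|U|-1)x^t$.

Put $x:=q(1+1/t)$. If $x>1$, then $3q^{t-1}>1$ and there is nothing to show. Otherwise
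$$\frac qt\,\varphi'(q)\le\varphi(x)\le3(|U|-1)q^t .$$
The sum $\varphi'(q)$ has more than $t(|U|-1)$ terms, so one of them is at most $3q^{t-1}$. Links outside $G[U]$ only lower the probability of separation. ∎

**5.3 Remark.** *Suppose an event stays true when further links are destroyed. Its probability when $k$ of $m$ links are destroyed uniformly is at most twice its probability when each link is destroyed independently with probability $k/m$.*

*Proof.* A binomial variable with integer mean $k$ is at least $k$ with probability at least $\frac12$ [KB80]. Now condition on the number of destroyed links. ∎

## 6 Bounding Cost Changes

This section and the next apply to both models. Fix a link $e=(v,u)$. Let $H_e$ be $H-e$ conditioned on $e$ surviving, and let $H'_e$ be $H$ conditioned on $e$ being destroyed. If $e$ is optional and $v$ sells it, then the new surviving graph is distributed as $H_e$.

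In the reliability model, $H_e$ and $H'_e$ have the same distribution. In the adversary model they differ, because a destroyed link uses up one of the $k$ strikes. There, $H_e$ is obtained from $H'_e$ by deleting one of its $m-k$ links uniformly at random. For $x\in\{v,u\}$ define
$$f_x:=\mathbb E|K_x(H_e)|,\qquad g_x:=\mathbb E|K_x(H'_e)|,\qquad a:=\mathbb E\big[|K_u(H_e)|;\ v\notin K_u(H_e)\big].$$
These quantities depend on $e$, and they satisfy $f_x\le g_x$ and $a\le f_u$. Conditioning on the fate of $e$ gives
$$\chi(x)=p\,(f_v+a)+q\,g_x\qquad\text{for }x\in\{v,u\}.\tag{2}$$
Consequently,
$$\chi(v)\ge f_v\qquad\text{and}\qquad\chi(u)\ge a+pf_v.\tag{3}$$

**6.1 Proposition.** *The following hold in a NE.*

*(i) If $x\ne w$ are not adjacent, then $\mathbb E[|K_w|;\ x\notin K_w]\le A$.*

*(ii) If $e=(v,u)$ is optional, then $\alpha\le\chi(v)-f_v=pa+q(g_v-f_v)$.*

*Proof.* (i) Let $x$ buy a link to $w$. It survives with probability at least $p$. In that case the old links are distributed as in $H$, and the reach of $x$ grows by the stated expectation. If it is destroyed, the old links fare at least as well as in $H$, so her reach does not drop. Her total gain is at most $\alpha$.

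(ii) The inequality says that selling $e$ does not pay. The equality is (2). ∎

## 7 Cohesive and Shattered Equilibria

**7.1 Lemma.** *In a NE, $\mathbb E[L^2(n-L)]=O(n^2\alpha)$.*

*Proof.* Fix a largest component $K$ of $H$. Let $N$ be the number of pairs $x\notin K$, $w\in K$ that are non-adjacent in $G$. Summing Proposition 6.1(i) over all non-adjacent ordered pairs gives $\mathbb E[LN]\le n^2A$.

All links leaving $K$ have been destroyed. In the adversary model there are therefore at most $k$ of them. If $L<n$, then $k\le(1-\eta)(n-1)\le(1-\eta)L(n-L)$. So $N\ge\eta L(n-L)$ always holds, and the claim follows.

In the reliability model, $N\ge\frac12L(n-L)$ unless some set of $j\le n/2$ vertices has at least $jn/4$ leaving links, all of them destroyed. This has probability at most $\sum_{j\ge1}(nq^{n/4})^j\le n^{-2}$. So $\mathbb E[L^2(n-L)]\le2n^2A+n$, and $n\le n^2\alpha$. ∎

Let $0<\delta\le\eta/8$ be a constant. We call a NE *$\delta$-shattered* if
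$$\alpha\le\delta n\qquad\text{and}\qquad\Pr(L\ge\delta n)\le\delta\alpha/n .$$

**7.2 Lemma.** *A NE that is not $\delta$-shattered satisfies $\mathbb E[n-L]=O(\alpha)$. Here the constant and the required size of $n$ also depend on $\delta$.*

*Proof.* Let $s:=\lfloor\delta n/3\rfloor$ and $z:=\Pr(L\ge s)$. If $s\le L<3s$, then $L^2(n-L)=\Omega(n^3)$. By Lemmas 5.1 and 7.1, there is a constant $c_1\ge1$ with
$$z(1-z)\le\Pr(s\le L<3s)\le c_1\alpha/n .$$
If $z\ge\frac12$, then $1-z\le2c_1\alpha/n$, and so
$$\mathbb E[n-L]\le n(1-z)+\mathbb E[L^2(n-L)]/s^2=O(\alpha).$$
If $z<\frac12$, then $z\le2c_1\alpha/n$. A second use of Lemma 5.1 gives $\Pr(L\ge\delta n)\le4c_1^2\alpha^2/n^2$. Since the NE is not $\delta$-shattered, we must have $\alpha>\delta n/(4c_1^2)$. Then $\mathbb E[n-L]\le n=O(\alpha)$. ∎

Put $\gamma:=\eta/3$ in the adversary model and $\gamma:=\min\{p,q\}/3$ in the reliability model.

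**7.3 Lemma.** *If $\delta$ is small enough in terms of $\eta$, then each $\delta$-shattered NE has the following properties.*

*(i) Every player $w$ has $\chi(w)\le2\delta n$ and $\chi(w)\le(1+\gamma)A$.*

*(ii) Every optional link $(v,u)$ has $a\ge(1-\gamma)A$ and $g_v\le\gamma A$.*

*Proof.* In this proof, constants do not depend on $\delta$.

(i) Distinguishing whether $L<\delta n$, we obtain
$$\chi(w)\le\delta n+\delta\alpha\le2\delta n,\qquad\mathbb E|K_w|^2\le\delta n\,\chi(w)+\delta n\alpha .$$
As $\chi(w)\ge p\deg(w)$, we have $\deg(w)\le n/4$. So $w$ has at least $n/2$ non-neighbors, of which at most $|K_w|$ lie in $K_w$. Averaging Proposition 6.1(i) over them gives
$$A\ge\chi(w)-\tfrac2n\,\mathbb E|K_w|^2\ge(1-2\delta)\chi(w)-2\delta A .$$
Hence
$$\chi(w)\le(1+O(\delta))A.\tag{4}$$

(ii) We first show that $g_v-f_v=O(\delta)A$. The difference is $0$ in the reliability model, so consider the adversary model.

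We can generate $H'_e$ from $H$ as follows. If $e$ is destroyed, keep $H$. Otherwise destroy $e$ and restore one of the $k$ destroyed links, chosen uniformly. Restoring a link at most doubles $L$. Therefore
$$\mathbb E|K_v(H'_e)|^2\le2\delta n\,g_v+\delta n\alpha .$$
Now pass from $H'_e$ to $H_e$ by deleting a random link. Player $v$ loses something only if this link is a bridge of her component. There are fewer than $|K_v(H'_e)|$ such bridges, and each costs her at most $|K_v(H'_e)|$ players. Since $m-k\ge\eta(n-1)$,
$$g_v-f_v\le\frac{\mathbb E|K_v(H'_e)|^2}{m-k}=O(\delta)\,(g_v+A).$$
By (3) and (4), $f_v=O(A)$. For small $\delta$ it follows that $g_v=O(A)$, and then that $g_v-f_v=O(\delta)A$.

Proposition 6.1(ii) now gives $a\ge(1-O(\delta))A$. By (3) and (4), $pf_v\le\chi(u)-a=O(\delta)A$. So $g_v=O(\delta)A$ as well. Choose $\delta$ so that all these $O(\delta)$ terms are at most $\gamma$. ∎

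We fix such a $\delta$ from now on. A NE is called *shattered* if it is $\delta$-shattered, and *cohesive* otherwise. By (1) and Lemma 7.2,
$$\text{a cohesive NE has total disconnection cost }O(n\alpha).\tag{5}$$

**7.4 Theorem.** *In a shattered NE, each player owns at most one optional link, and there is no cycle.*

*Proof.* Suppose that $v$ owns two optional links $e$ and $e'$. Consider the players that $v$ can reach in $H$ only through $e'$. Their expected number is $p$ times the value $a$ of $e'$, so it is at least $\eta(1-\gamma)A>\gamma A$. Each of them is reached by a path that starts with $e'$ and hence avoids $e$. But for the link $e$ we have
$$\mathbb E|K_v(H-e)|=pf_v+qg_v\le\gamma A,$$
a contradiction.

All links on a cycle are optional. By the first part, each vertex of a cycle would own exactly one of its links, so the cycle would be directed. However, for each optional link $(v,u)$, equation (2) and $g_u\ge a$ give
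$$\chi(u)-\chi(v)=q(g_u-g_v)\ge q(1-2\gamma)A>0 .$$
So the reach would increase strictly all the way around the cycle, which is impossible. ∎

## 8 Equilibria with a Cycle

This section and the next concern the adversary model. To bound the number of links in a cohesive NE, we need a version of (5) for individual players.

**8.1 Lemma.** *In a cohesive NE, $I_v=O(\alpha)$ for every player $v$.*

*Proof.* Let $\mathcal B$ be the event $L\ge(1-\eta/2)n$. By Lemma 7.2 and Markov's inequality, it fails with probability $O(\alpha/n)$.

Suppose that $\mathcal B$ occurs and $v$ lies outside the largest component $K$. Then $v$ has at most $k$ neighbors in $K$, and so at least $\eta n/2$ non-neighbors there. Summing Proposition 6.1(i) with $x=v$ over all non-neighbors $w$ gives
$$\Pr(\mathcal B,\ v\notin K)\cdot\frac{\eta n}2\cdot\frac n2\le nA .$$
Hence $I_v\le\mathbb E[n-L]+n\Pr(\text{not }\mathcal B)+n\Pr(\mathcal B,\ v\notin K)=O(\alpha)$. ∎

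For small $\alpha$, both equilibria and optima can have far more than $n$ links. We therefore compare them directly.

**8.2 Lemma.** *In a cohesive NE, $m\alpha=O(\mathrm{OPT})$.*

*Proof.* Let $I_v\le c_2\alpha$ for all $v$, and put $M:=20+2c_2$ and $b:=\mathrm{OPT}/(n\alpha)$. An optimum is connected, so $nb\ge n-1\ge k$ and $b\ge\frac12$. Suppose for contradiction that $m>Mnb$. Then $q\le1/M$. For a link $e$, let $\sigma_e$ be the probability that its endpoints are separated in $H_e$.

*Every link has $\sigma_e\ge\alpha/(2n)$.* Let $e=(v,u)$ be a non-bridge, and let $\Delta:=\chi(v)-f_v\ge\alpha$. We have $g_v-f_v\le n-f_v=I_v+\Delta$. So Proposition 6.1(ii) gives $\Delta\le a+q(c_2\alpha+\Delta)$, and thus
$$n\sigma_e\ge a\ge(1-q-qc_2)\,\alpha\ge\alpha/2 .$$
A non-bridge exists, so $\alpha/(2n)\le1$. The claim therefore also holds for bridges, which have $\sigma_e=1$.

In particular, every link lies in a cut of at most $k+1$ links. By Lemma 5.2(i), $m\le(k+1)(n-1)$. Hence $k>Mb-1\ge4b$.

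*A lower bound on $\alpha$.* An optimum has $m^*\le nb$ links, so at least $n/2$ of its vertices have degree at most $4b$. Put $\xi:=k/(3nb)\le\frac13$. A vertex of degree $j\le4b\le k$ loses all its links with probability
$$\binom kj\Big/\binom{m^*}j\ge\frac{(k/j)^j}{(3m^*/j)^j}\ge\xi^{4b}.$$
So $n\alpha b=\mathrm{OPT}\ge\frac n2(n-1)\xi^{4b}$, which yields $\alpha/n\ge\xi^{4b}/(4b)$.

*The contradiction.* We have $k/(m-1)\le\xi$. Apply Lemma 5.2(ii) with $t=Mb$ and failure probability $k/(m-1)$, and then apply Remark 5.3 to $G-e$. This gives a link with $\sigma_e\le6\xi^{Mb-1}$. Combining the three estimates,
$$48b\ge\xi^{1-(M-4)b}\ge3^{16b-1}.$$
This is false for all $b\ge\frac12$. ∎

**8.3 Theorem.** *In the adversary model with $k\le(1-\eta)(n-1)$ and any $\alpha>0$, each cohesive NE has social cost $O(\mathrm{OPT})$. In particular, this holds for each NE that contains a cycle.*

*Proof.* Combine (5), Lemma 8.2 and $\mathrm{OPT}\ge(n-1)\alpha$. A NE with a cycle is cohesive by Theorem 7.4. ∎

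## 9 Trees

### The Exponent

Define
$$\rho:=1-\frac{k-1}{n-3},\qquad r:=\Big\lfloor1+\frac1\rho\Big\rfloor,\qquad y:=\frac1\rho-\frac r{1+\rho}.$$
Then $\eta/2\le\rho\le1$ and $0\le y<1/(1+\rho)$. Define $\beta\ge1$ and $\theta$ by
$$r\,(1+\rho)^{-\beta}+y^\beta=1,\qquad\theta:=1-\frac1\beta .\tag{6}$$
The left side of the first equation is $1/\rho\ge1$ at $\beta=1$ and decreases strictly to $0$, so $\beta$ is well defined.

**9.1 Proposition.** *(i) We have $\beta=O(1)$ and $\theta=\Theta((k-1)/n)$.*

*(ii) If $0\le y_i\le1/(1+\rho)$ and $\sum_iy_i\le1/\rho$, then $\sum_iy_i^\beta\le1$.*

*Proof.* (i) Since $r\ge2$, we have $(1+\rho)^\beta\ge2$. So $\theta\ge1-\log_2(1+\rho)\ge(1-\rho)/2$. On the other hand, (6) gives $1\le(1+\rho)^{1-\beta}/\rho$. So $\theta\le\beta-1\le\ln(1/\rho)/\ln(1+\rho)=O(1-\rho)$.

(ii) By convexity, the sum is largest when $r$ of the numbers equal $1/(1+\rho)$, one equals $y$, and the others vanish. ∎

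### Balanced Trees

In this section $m=n-1$. The probability that $j$ given links of a spanning tree survive is
$$\pi_j:=\prod_{i=0}^{j-1}\Big(1-\frac k{m-i}\Big)\quad\text{for }j\le m-k,$$
and we put $\pi_j:=0$ for larger $j$. We also define
$$\omega_j:=\prod_{i=1}^{j}\Big(1-\frac{k-1}{m-1-i}\Big)\quad\text{for }j<m-k,$$
and $\omega_j:=0$ for larger $j$. Then $\omega_1=\rho$ and $\omega_{j+1}\le\rho\,\omega_j$. For $j<m-k$ we have $\pi_{j+1}-\pi_{j+2}=\pi_{j+1}k/(m-j-1)$. Comparing the products gives
$$\pi_{j+1}-\pi_{j+2}=(\pi_1-\pi_2)\,\omega_j\qquad\text{for all }j\ge0.\tag{7}$$

Let $h=O(\log n)$ be the least integer with $(1+\eta/4)^h>n$. Each of the first $3h$ factors in either product is $\rho\,(1\pm O(h/n))$. So there is $\lambda\ge1$ with $\lambda=1+O(h/n)$ and $\rho/\lambda\ge\eta/4$ such that
$$\omega_{j+1}\ge\frac\rho\lambda\,\omega_j,\qquad\omega_j=\Theta(\rho^j),\qquad\pi_j=\Theta(\rho^j)\qquad\text{for }j<3h.\tag{8}$$

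In a rooted tree, let $T_u$ be the subtree of $u$. Define the *weight* $W(u)$ and its shifted version $W'(u)$ by
$$W(u):=\sum_{w\in T_u}\omega_{\operatorname{dist}(u,w)},\qquad W'(u):=\sum_{w\in T_u}\omega_{1+\operatorname{dist}(u,w)}\le\rho\,W(u).$$
Then $W(u)=1+\sum_cW'(c)$, where $c$ runs over the children of $u$. We call $u$ *balanced* if $W(u)\ge W(c)+W'(c)$ for each child $c$. A rooted tree is balanced if all its vertices are, and its weight is that of its root.

**9.2 Lemma.** *Let $G$ be a tree with a link $e=(v,u)$. Let $T$ be the component of $u$ in $G-e$, rooted at $u$.*

*(i) In a NE, $u$ is balanced.*

*(ii) If $T$ is balanced, then no other target in $T$ gives $v$ a larger reach than $u$ does.*

*Proof.* If $v$ moves her link to $t\in T$, then in expectation she reaches $\Phi(t):=\sum_{w\in T}\pi_{1+\operatorname{dist}(t,w)}$ players of $T$. Her reach outside $T$ does not change. For a child $c$ of $t$, equation (7) gives
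$$\frac{\Phi(t)-\Phi(c)}{\pi_1-\pi_2}=\sum_{w\in T\setminus T_c}\omega_{\operatorname{dist}(t,w)}-W(c)\ \ge\ W(t)-W'(c)-W(c),$$
with equality if $t=u$. The equality proves (i). If $T$ is balanced, then $\Phi$ does not increase from a parent to a child, which proves (ii). ∎

**9.3 Lemma.** *A balanced tree of weight $W\le n$ has height less than $h$ and $O(W^\beta)$ vertices. In it, weights drop by a factor of at least $1+\eta/4$ from parent to child.*

*Proof.* Suppose $T_u$ has height at most $h$. By (8), each child $c$ of $u$ has $W'(c)\ge(\rho/\lambda)W(c)$, and so
$$W(u)\ge(1+\rho/\lambda)W(c)\ge(1+\eta/4)W(c).$$
A subtree of height exactly $h$ would thus have weight greater than $n$. But in a balanced tree no weight exceeds that of the root. So the height is less than $h$.

Let $u$ be a non-leaf and $x:=\lambda W(u)$. Then $x\ge(1+\rho)W(c)\ge1+\rho$ for each child $c$, and $x\ge\rho\,(1+\sum_cW(c))$. Proposition 9.1(ii), applied to the numbers $1/x$ and $W(c)/x$, yields
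$$1+\sum_cW(c)^\beta\le(\lambda W(u))^\beta .$$
By induction, a subtree $T_u$ of height $j$ has at most $(\lambda^jW(u))^\beta$ vertices. Finally, $\lambda^{h\beta}=O(1)$. ∎

### Bounding the Price of Anarchy

**9.4 Lemma.** *If a NE is a tree, then some player has reach $\Omega(n^{1/\beta})$.*

*Proof.* Root the tree at a vertex $v_0$ that maximizes $\Psi(t):=\sum_{w\in V}\pi_{1+\operatorname{dist}(t,w)}$. Suppose that a player $c$ owns the link to her parent $u\ne v_0$. With a target $t\notin T_c$, her reach outside $T_c$ would be
$$\Psi(t)-\sum_{w\in T_c}\pi_{1+\operatorname{dist}(t,w)},$$
where distances refer to the present tree. We have $\Psi(v_0)\ge\Psi(u)$. Each $w\in T_c$ is farther from $v_0$ than from $u$, and $\pi_3<\pi_2$. So the subtracted sum is strictly smaller for $t=v_0$ than for $t=u$. Hence $c$ would gain by moving her link to $v_0$, a contradiction.

So every vertex of depth at least $2$ is the target of the link from its parent. By Lemma 9.2(i), the subtrees rooted at depth $2$ are balanced. Let $Z$ be the number of vertices of depth at most $1$ plus the total weight of these subtrees. By Lemma 9.3 and $\beta\ge1$, we have $n=O(Z^\beta)$. The subtrees have height less than $h$, and $\pi_{j+2}=\Omega(\omega_j)$ for $j<h$ by (8). Therefore $\chi(v_0)=\Omega(Z)$. ∎

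**9.5 Theorem.** *In the adversary model with $k\le(1-\eta)(n-1)$ and any $\alpha>0$, each NE has social cost $O(n^\theta)\cdot\mathrm{OPT}$.*

*Proof.* Theorem 8.3 covers cohesive equilibria. A shattered NE is a tree by Theorem 7.4. Lemmas 7.3(i) and 9.4 then give $\alpha=\Omega(n^{1/\beta})=\Omega(n^{1-\theta})$. The social cost is at most $n\alpha+n^2=O(n^\theta)\,n\alpha$, while $\mathrm{OPT}\ge(n-1)\alpha$. ∎

### A Lower Bound with the Same Exponent

We first show that Lemma 9.3 is tight. Put $B:=2/\rho$ and $X:=4(B+1)$. Both are $O(1)$.

**9.6 Lemma.** *For each real $x\ge B+1$ there is a balanced tree $T(x)$ with weight at most $x-B$ and at least $(x/X)^\beta$ vertices.*

*Proof.* For $x\le X$, take a single vertex. For $x>X$, proceed recursively. Take a root $u$ and attach $r$ copies of $T(x/(1+\rho))$. If $yx\ge B+1$, also attach $T(yx)$. If this last tree is omitted, then $(yx/X)^\beta<1$, and $u$ itself makes up for it. By (6), there are at least $(x/X)^\beta$ vertices.

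Let $r'$ be the number of attached trees. We claim that $r'\ge1/\rho+\frac12$. This is clear if $r'=r+1$. Otherwise $y<\frac14$, and $r=1/\rho+1-(1+\rho)y$ gives the claim. Since $\rho\,(r/(1+\rho)+y)=1$, we obtain
$$W(u)\le1+x-\rho r'B\le1+x-B-\rho B/2=x-B.$$

Let $W^*$ be the largest weight of a child of $u$, so that $1\le W^*\le x/(1+\rho)-B$. As long as $W(u)<(1+\rho)W^*$, attach a new leaf to $u$. Afterwards $u$ is balanced. Each leaf adds $\rho\le1$ to $W(u)$. So if any leaf was added, the final weight is at most $(1+\rho)W^*+1\le x-B$. ∎

**9.7 Theorem.** *In the adversary model with $k\le(1-\eta)(n-1)$, there is $\alpha=\Theta(n^{1-\theta})$ for which some tree is a NE of social cost*
$$\Omega\Big(\frac{n^\theta}{1+\theta\log n}\Big)\cdot\mathrm{OPT}.$$

*Proof. Construction.* By Lemma 9.3, for $x\le n$ the tree $T(x)$ has at most $c_3x^\beta$ vertices, where $c_3\ge1$ is a constant. Start with a root $v_0$. While $N>0$ players are unused, put $x:=(N/c_3)^{1/\beta}$. Attach $T(x)$ to $v_0$ if $x\ge B+1$, and attach a single leaf otherwise. Let each link be owned by its parent endpoint.

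A step of the first kind uses between $\Omega(N)$ and $N$ players, so the values of $x$ decrease geometrically. There are $O(1)$ steps of the second kind. Hence $W(v_0)=O(n^{1/\beta})$, and the height is at most $h$.

For a player $t$, group all players by their lowest common ancestor with $t$. With (8), this gives
$$\chi(t)\le\sum_{u}\sum_{w\in T_u}\pi_{\operatorname{dist}(u,w)}=O\Big(\sum_uW(u)\Big)=O(n^{1/\beta}),\tag{9}$$
where $u$ runs over the path from $v_0$ to $t$. The last step holds because weights below $v_0$ are at most $n^{1/\beta}$ and decrease geometrically. Let $\alpha:=c_4n^{1/\beta}$ for a large constant $c_4\ge1$.

*Equilibrium.* To keep the graph connected, a player $v$ must own a link into $T_c$ for each child $c$. So a deviation consists of one link into each such subtree and $j\ge0$ further links. If $j=0$, the graph remains a tree and the subtrees contribute to her reach separately. By Lemma 9.2(ii), she gains nothing. If $j\alpha\ge n$, the further links cost more than she can gain.

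It remains to consider $1\le j\le n^\theta$. With $j$ further links, any $\ell\le2h+1$ given links survive with probability at most $\pi_\ell\,(1+O(j/n))^\ell$. This is $O(\pi_\ell)$, because $jh/n\le hn^{-1/\beta}=O(1)$.

A path from $v$ consists of one link at $v$ followed by a path in the old forest $G-v$. We take the union bound over all these paths. By Lemma 9.2(ii), the link from her parent, if any, and the one link into each $T_c$ contribute $O(\chi(v))$ together. A further link with target $t$ contributes $O(\chi(t))$. By (9), her new reach is $O(jn^{1/\beta})$, with a constant that does not depend on $c_4$. For large $c_4$ this is at most $j\alpha$. So the tree is a NE.

*Comparison with the optimum.* We may assume that $n^\theta$ exceeds a large constant, since otherwise the trivial ratio $1$ suffices. Then $\alpha\le n$, and by (9) the tree has social cost at least $n^2/2$.

Let $D:=12+\lceil\log_2(n/\alpha)\rceil=O(1+\theta\log n)$. Consider the complete bipartite graph with sides of sizes $D$ and $n-D$. It has at least $6n\ge6k$ links, and any two vertices are joined by $D$ link-disjoint paths of length at most $3$. If links fail independently with probability at most $\frac16$, then each such path fails with probability at most $\frac12$.

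By Remark 5.3, the adversary separates a given pair with probability at most $2^{1-D}\le\alpha/n$. Hence $\mathrm{OPT}\le(D+1)n\alpha$. The ratio is at least $n/(2(D+1)\alpha)$, as claimed. ∎

**9.8 Corollary.** *Let $\eta$ be fixed and $1\le k=k(n)\le(1-\eta)(n-1)$. The price of anarchy in the adversary model, taken in the worst case over $\alpha$, stays bounded as $n\to\infty$ if and only if $k=O(n/\log n)$.*

*Proof.* By Theorems 9.5 and 9.7, it is bounded if and only if $\theta\log n$ is. Now use Proposition 9.1(i). ∎

## 10 Independent Failures

We turn to the reliability model, with fixed $p$ and $1/n\le\alpha\le n$. The empty graph is a NE exactly if $\alpha\ge p$, and it has social cost $n(n-1)$. We show that all other equilibria are good. Define
$$d:=\frac{\ln(n/\alpha)}{\ln(1/q)},$$
so that $nq^d=\alpha$ and $0\le d=O(\log n)$.

**10.1 Proposition.** *We have $\mathrm{OPT}=n\alpha\,(d/2\pm O(1))$ and $\mathrm{OPT}\ge n\alpha/2$.*

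*Proof.* Charge half the price of each link to either endpoint. A player of degree $j$ is isolated with probability $q^j$, so she accounts for at least
$$\frac{\alpha j}2+(n-1)q^j\ge\frac\alpha2\big(j+q^{j-d}\big).$$
This is at least $\alpha/2$. It is also at least $\frac\alpha2(d-O(1))$, since $x+q^x$ is bounded below on the reals.

For the upper bound, let $D:=\lceil d\rceil+D_0$ for a large constant $D_0$. Choose a center and split the other players into groups of size $D$ or $D+1$. Let each group form a clique together with the center. This takes at most $n(D+2)/2$ links.

Consider a player in a group of size $\ell$. In her clique, at most $2\ell^{j-1}$ cuts with a smaller side of size $j$ separate her from the center. Each of them has $\ell+(j-1)(\ell-j)$ links, where $\ell-j\ge(\ell-1)/2$. So she is separated from the center with probability at most
$$2q^\ell\sum_{j\ge1}\big(\ell q^{(\ell-1)/2}\big)^{j-1}\le4q^\ell\le4\alpha/n .$$
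The total disconnection cost is therefore at most $8n\alpha$. ∎

**10.2 Lemma.** *Each non-empty NE is cohesive and has social cost at most $n\alpha\,(d+O(1))$.*

*Proof.* Suppose that the NE is shattered. All links are optional, and $g_v=f_v\ge1$. For each link $(v,u)$, Proposition 6.1(ii) gives $a\ge A$. By (3), every target $u$ therefore has $\chi(u)>A$. A player in another component of $G$ would buy a link to $u$, by Proposition 6.1(i). So $G$ is connected.

By (2), (3) and Lemma 7.3, every owner $v$ has
$$\chi(v)=pa+f_v\le p(1+\gamma)A+\gamma A<A.$$
So no owner is a target. With Theorem 7.4, all owners have degree $1$, and hence $G$ is a star. Its center has reach more than $p(n-1)>2\delta n$, contrary to Lemma 7.3(i).

Thus the NE is cohesive, and its disconnection cost is $O(n\alpha)$ by (5). If $m>t(n-1)$ with $t\ge1$, then Lemma 5.2(ii) provides a link with
$$\alpha\le pa\le3nq^{t-1}=3\alpha\,q^{t-1-d}.$$
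This forces $t\le d+O(1)$. Hence $m\le n\,(d+O(1))$. ∎

**10.3 Proposition.** *There are constants $c,C>0$ such that for $C\le\alpha\le cn$ there is a non-empty NE with at least $n\,(d-O(1))$ links.*

*Proof.* Let $\tau_j:=pq^{j-1}n\,(1-\frac32q^j)$, and let $D$ be the largest integer with $\tau_D\ge\alpha$. Put $z:=q^D$. By choosing $c$ small we make $D$ large, and so we make $z$ and $Dz$ as small as we like. From $\tau_{D+1}<\alpha\le\tau_D$ we get $nz=\Theta(\alpha)$ and $D=d\pm O(1)$. By choosing $C$ large we make $nz$ as large as we like.

Designate $D$ players as *hubs*. They buy nothing, and every other player buys a link to each hub. There are $D(n-D)\ge n\,(d-O(1))$ links.

Fix a non-hub $v$. The hubs lie in one component of $H-v$, except with probability at most $D^2(1-p^2)^{n-D-1}=2^{-\Omega(n)}$. So no hub gains by buying links to other hubs. Also, if we regard the hubs as permanently joined, then the reach of $v$ changes by only $2^{-\Omega(n)}$, whatever her strategy. We do so from now on.

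Then $H-v$ consists of a *core* and of isolated vertices, and each non-hub is isolated independently with probability $z$. The expected size of the core is $n(1-z)\pm O(1)$, also conditionally on the state of one non-hub.

Let $v$ buy $i$ links to hubs and $j$ links to non-hubs, where $(i,j)\ne(D,0)$. We show that she can lower her cost by $\Omega(nz^2)=\Omega(1/n)$.

- *Case $j=0$ and $i<D$.* Another link to a hub adds at least $pq^{D-1}(n(1-z)-O(1))\ge\tau_D+\Omega(nz^2)$ to her reach. She buys it.
- *Case $j\ge1$, $i<D$ and $i+j\le D+1$.* She moves a link from a non-hub $w$ to an unused hub. This matters only if the link survives and $w$ is isolated. She then loses $w$, but she gains the core if all her other links fail, which has probability at least $z$. Her net gain is at least $pz\,(zn/2-1)$.
- *Case $(i,j)=(D,1)$.* Selling the link to the non-hub lowers her reach by at most $pz\,(n(1-z)^2+O(1))\le\tau_{D+1}-\Omega(nz^2)$. She sells it.
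- *Case $i+j\ge D+2$.* Her links fail to join her to the core independently, each with probability at most $q+z$. Selling one link to a non-hub lowers her reach by at most
$$p\big(z+n(q+z)^{D+1}\big)\le pzn\,\frac{1+q}2\le\tau_{D+1}-\Omega(nz),$$
where we used that $Dz$ is small. She sells it.

These gains exceed the error $2^{-\Omega(n)}$. So no strategy other than $(D,0)$ is a best response, and the profile is a NE. ∎

**10.4 Theorem.** *Consider the reliability model with fixed $p\in(0,1)$, large $n$, and $1/n\le\alpha\le n$. Each non-empty NE has social cost at most*
$$\Big(2+O\Big(\frac1{1+\log(n/\alpha)}\Big)\Big)\cdot\mathrm{OPT}.$$
*For $C\le\alpha\le cn$, some non-empty NE has social cost at least $\big(2-O(1/\log(n/\alpha))\big)\cdot\mathrm{OPT}$.*

*Proof.* Divide the bounds of Lemma 10.2 and Proposition 10.3 by those of Proposition 10.1. When $d$ is bounded, use $\mathrm{OPT}\ge n\alpha/2$ for the upper bound. ∎

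If we use payoffs $\chi(v)-\alpha|S_v|$ instead of costs, then welfare is $n^2$ minus the social cost. So for $1/n\le\alpha=o(n)$, every non-empty NE has welfare $(1-o(1))\,n^2$, which is asymptotically optimal.

The bad trees of Theorem 9.7 have no counterpart here. Their links are kept only because of the infinite cost of a disconnected final graph.
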